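# Condensation of the Posterior and Empirical Distributions under Conflicting Moment Information on a Bounded Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a large sample contradicts every distribution that the prior allows, the empirical and posterior distributions are drawn toward a pair $(\nu^*,p^*)$ that minimizes relative entropy. We ask what this pair is when the information consists of $k$ moments of the sample and $l$ moments of the generating distribution of a bounded real variable. Suppose that each moment vector is given exactly or confined to a strictly convex body, and is not forced onto the boundary of its range. We show that the pair is unique and is carried by at most $k+l$ points, or by at most $(k+l)/2+1$ points when the outcomes fill an interval. For exact moments on an interval with $k=l\ge3$, the numbers of points that occur on sets of data of positive measure are precisely the integers from $(2k+2)/3$ to $k+1$.

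We then take $k=l\ge2$ on an interval, with the moments confined to ellipsoids interior to their range. The prior is a Dirichlet process with positive continuous base density, conditioned on its moment constraint. For almost every conflicting position of the ellipsoids, the number of distinct values in the sample, which ordinarily grows like $\log n$, converges in distribution to a constant plus a Poisson variable.

## 1 Introduction

Suppose that a population of size $n$ is drawn from a superpopulation whose distribution $P$ is believed to lie in a set $\Omega$. We then learn that the distribution $V^n$ of the population lies in a set $\Lambda$ disjoint from $\Omega$. Ben-Tal, Brown and Smith [1988] studied this situation for finitely many outcomes. Under uniqueness and positivity assumptions, they showed that the conditional law of $(V^n,P)$ concentrates at the pair $(\nu^*,p^*)$ that minimizes the relative entropy $I(v,p)$ over $\Lambda\times\Omega$.

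They computed this pair in two cases, each of which sets a statement about the mean against a completely specified distribution. In one case the answer is an exponential reweighting of that distribution, and in the other it is a rational reweighting. Often, however, neither party can supply a whole distribution, and both report only a few moments. There is then no distribution to reweight. Nor do the uniqueness criteria of that paper apply in general, since a set defined by a few moments is not strictly convex. We ask what a Bayesian comes to believe in this case, and what the population looks like.

Parts of the minimization problem have been studied for other purposes. Let $k$ and $l$ be the numbers of moments prescribed for $v$ and $p$. The case $k=l=1$ underlies the inequality of Hoeffding [1963]. Honda and Takemura [2012] treated $l=1$, and Nishiyama and Sason [2020] found a two-point minimizer for $k=l=2$ on the real line. Pandit and Meyn [2006] studied relative entropy to a moment class, and Bach [2022] gave a dual problem and semidefinite relaxations for general moments. An argument of Carathéodory type always produces *some* finitely supported minimizer. It does not exclude diffuse minimizers, so it does not determine the limit of the posterior. We know of no earlier uniqueness theorem or sharp count of atoms for moments of arbitrary order.

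Section 2 describes the model, and section 3 gives two lemmas on Lagrange multipliers. In section 4 we prove, for the moment information defined in section 2, that the minimizer is unique and has few atoms (Theorem 4.1). We also determine the typical numbers of atoms for exact moments on an interval with $k=l\ge3$ (Theorem 4.3). Section 5 deduces convergence to this pair for every prior with support $\Omega$, when the moments of the population are confined to a body (Theorem 5.1). Its main result is Theorem 5.4, on Dirichlet priors and generic ellipsoidal information on an interval with $k=l\ge2$. There all but a stochastically bounded number of members of the population share at most $k+1$ values *exactly*, and the exceptions form a Poisson process in the limit. Section 6 interprets the results, and two appendices contain the longer calculations.

## 2 The Probability Model

Fix $k,l\ge1$ and a compact set $X\subset\mathbb R$ with more than $\max(k,l)$ points. Let $S$ be the set of Borel probability measures on $X$, with the weak topology. The *relative entropy* is $I(v,p)=\int\log(dv/dp)\,dv$ if $v\ll p$, and $+\infty$ otherwise. It is jointly convex and lower semicontinuous, and

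$$I(v,p)=\sup_{\phi\in C(X)}\Big\{\int\phi\,dv-\log\int e^\phi dp\Big\}.\tag{1}$$

A given $\phi$ attains the supremum exactly when $v$ is proportional to $e^\phi p$ (Dupuis and Ellis [1997, section 1.4]).

Write $\Pi_k$ for the polynomials of degree at most $k$, and $m_k(q)=(\int x\,dq,\dots,\int x^k dq)$. The *moment space* $K_k=m_k(S)$ is a convex body in $\mathbb R^k$. A *report* of order $k$ is a subset of $\mathbb R^k$ that meets the interior of $K_k$ and is either a single point or a compact strictly convex body. In the first case we call it *exact*.

Given reports $\mathcal A$ and $\mathcal B$ of orders $k$ and $l$, put

$$\Lambda=\{v\in S\mid m_k(v)\in\mathcal A\},\qquad\Omega=\{p\in S\mid m_l(p)\in\mathcal B\},\qquad J=\inf_{\Lambda\times\Omega}I.$$

We assume throughout that the reports *conflict*, that is, $\Lambda\cap\Omega=\emptyset$. A *minimizer* is a pair in $\Lambda\times\Omega$ at which $I=J$.

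The distribution $P$ is drawn from a prior with support $\Omega$. Given $P$, the observations $X_1,\dots,X_n$ are independent with law $P$, and $V^n=n^{-1}\sum\delta_{X_i}$. We study the law of $(V^n,P)$ given $V^n\in\Lambda$.

## 3 Preliminary Results on Multipliers

The first lemma is standard convex duality; compare Bach [2022, section 5]. We include the proof because its construction is used later.

**Lemma 3.1** *A minimizer exists, and $0<J<\infty$. There are nonconstant $A\in\Pi_k$ and $B\in\Pi_l$, called multipliers, such that*

$$e^A\le B\ \text{ on }X,\qquad\int A\,dv\ge J\ \text{ on }\Lambda,\qquad\int B\,dp\le1\ \text{ on }\Omega.\tag{2}$$

*For any multipliers, every minimizer satisfies*

$$p\{B=e^A\}=1,\qquad v=Bp.\tag{3}$$

*All minimizers have the same moment vectors $a^*=m_k(v)$ and $b^*=m_l(p)$. Conversely, if $A\in\Pi_k$, $B\in\Pi_l$ and $e^A\le B$ on $X$, then any pair in $S\times S$ satisfying (3) minimizes $I$ among pairs with its moment vectors.*

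**Proof:** Let $\Phi(a,b)$ be the infimum of $I(v,p)$ subject to $m_k(v)=a$ and $m_l(p)=b$. This function is convex. If $b$ is interior to $K_l$, then for any $v$ and small $\epsilon>0$ there is a finitely supported $p'$ such that $p=\epsilon v+(1-\epsilon)p'$ has moments $b$. Since $I(v,p)\le\log(1/\epsilon)$, the function $\Phi$ is finite on the interior of $K_k\times K_l$. Hence $J<\infty$. Compactness gives a minimizer $(\nu^*,p^*)$, with moments $(a^*,b^*)$, and conflict gives $J>0$.

The relative interior of $\mathcal A\times\mathcal B$ meets the interior of the domain of $\Phi$. Therefore $\Phi$ has a subgradient at $(a^*,b^*)$ whose negative is normal to $\mathcal A\times\mathcal B$ there (Rockafellar [1970, Theorem 27.4]). Take its components as the nonconstant coefficients of $A$ and $-B$. Then $(\nu^*,p^*)$ minimizes

$$I(v,p)-\int A\,dv+\int B\,dp$$

over $S\times S$. As affine functions of the moments, $\int A\,dv$ is least on $\mathcal A$ at $a^*$, and $\int B\,dp$ is greatest on $\mathcal B$ at $b^*$.

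Choose the constant terms so that $\int e^Adp^*=\int B\,dp^*=1$. Minimizing first over $v$ shows that $\nu^*=e^Ap^*$ and that $p^*$ minimizes $\int B\,dp-\log\int e^Adp$. The derivative of this expression in the direction $\delta_x-p^*$ is $B(x)-e^{A(x)}$, which is therefore nonnegative. Since $J=\int A\,d\nu^*$, we have (2).

Whenever (2) holds, every pair in $\Lambda\times\Omega$ satisfies

$$I(v,p)\ \ge\ \int A\,dv-\log\int e^Adp\ \ge\ \int A\,dv-\log\int B\,dp\ \ge\ J.$$

Equality forces (3), $\int A\,dv=J$ and $\int B\,dp=1$. If $A$ or $B$ were constant, (3) would give $v=p$. A nonconstant affine function attains its minimum, and its maximum, at only one point of a report, so the moment vectors are unique. The first two inequalities of the display also prove the converse. ∎

Counting the zeros of a dual function is the classical method for moment problems (Karlin and Studden [1966]). The next lemma shows that here the zeros are always few enough for the two reports together to determine the weights.

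**Lemma 3.2** *Let $A\in\Pi_k$ and $B\in\Pi_l$ be nonconstant, and put $d=k+\deg B$.*

*(a) The function $Be^{-A}-1$ has at most $d$ real zeros, counted with multiplicity.*

*(b) $\Pi_d\subset\Pi_l+B\,\Pi_k$.*

*(c) A signed measure that is carried by these zeros and annihilates $\Pi_l+B\,\Pi_k$ is zero.*

**Proof:** The derivative of $Be^{-A}$ is $(B'-A'B)e^{-A}$, and $B'-A'B$ has degree exactly $\deg A+\deg B-1$. Rolle's theorem gives (a). Division by $B$ with remainder gives (b). Every function on at most $d$ points is the restriction of an element of $\Pi_d$, which gives (c). ∎

From now on we write

$$h=\log B-A\ \ge0\quad\text{on }X.$$

Its zeros in $X$ are those of $Be^{-A}-1$, with the same multiplicities.

## 4 Uniqueness and Support of the Relative Entropy Minimizers

**Theorem 4.1 (Uniqueness and Discreteness)** *There is exactly one minimizer $(\nu^*,p^*)$. The two distributions have the same finite support. If $N$ of its points are interior to $X$ in $\mathbb R$, and $E$ are not, then*

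$$2N+E\le k+l.$$

*Thus the number $M=N+E$ of atoms is at most $k+l$, and is at most $(k+l)/2+1$ when $X$ is an interval.*

**Proof:** By (3), both members of a minimizer are carried by the zeros of $h$. They have the same support because $B>0$. A zero interior to $X$ is a local minimum of $h$, so it has multiplicity at least two. Lemma 3.2(a) gives the inequality. For an interval, $E\le2$.

Let $(Bp,p)$ and $(Bp',p')$ be minimizers. Since $m_l(p)=m_l(p')$ and $m_k(Bp)=m_k(Bp')$, the signed measure $p-p'$ annihilates $\Pi_l+B\,\Pi_k$. It is zero by Lemma 3.2(c). ∎

The theorem also bears on the best lower bound for relative entropy in terms of moments when the variable is unbounded.

**Corollary 4.2** *Prescribe conflicting exact moments of orders $k$ and $l$ for distributions on $\mathbb R$, each vector interior to its attainable set. The infimum of $I(v,p)$ is unchanged if the pair is required to be carried by at most $(k+l)/2+1$ points.*

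**Proof:** Take a feasible pair with $I(v,p)<\infty$, and put $r=dv/dp$. By the theorem of Richter [1957], finitely many $p$-integrable functions have the same integrals under some finitely supported probability $p'$. Apply this to $x^j$ for $j\le l$, to $rx^j$ for $0\le j\le k$, and to $r\log r$. Then $(rp',p')$ is feasible and has the same relative entropy. Now apply Theorem 4.1 on an interval that contains the atoms of $p'$ and is large enough for both reports to be interior to its moment spaces. ∎

**Example** Let $k=l$ and $X=[-1,1]$, and let $T_k$ be the Chebyshev polynomial. Put

$$A=T_k,\qquad B=\cosh1+T_k\sinh1.$$

The chord of the exponential lies above its graph. Hence $e^A\le B$, with equality at the $k+1$ points where $|T_k|=1$. Take $p$ uniform on these points, and multiply $e^A$ and $B$ by the constant that makes $Bp$ a probability. Both moment vectors are interior, because an element of $\Pi_k$ that is nonnegative on $X$ and vanishes at these points is zero. By Lemma 3.1, $(Bp,p)$ is the minimizer for its own moments, so the bound $k+1$ is attained.

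The same construction with $2T_k$ in place of $T_k$ gives $2k$ atoms. It works on any finite subset of $\{|T_k|\le1/2\}$ that contains the $2k$ solutions of $|T_k|=1/2$. ∎

A Gaussian quadrature has a number of nodes fixed by the number of moments. The number of atoms here depends on the values reported.

**Theorem 4.3 (Number of Atoms)** *Let $X=[-1,1]$ and $k=l\ge3$, and let the reports $a,b$ be exact. For Lebesgue almost every $(a,b)$,*

$$\frac{2k+2}{3}\le M\le k+1.$$

*Every integer in this range is the value of $M$ on a nonempty open set of pairs $(a,b)$.*

**Proof:** The upper bound is Theorem 4.1. Pairs with $M$ common atoms depend smoothly on $3M-2$ parameters, so their moments form a null set if $3M-2<2k$. This gives the lower bound.

Now fix $M$ in the range. In the Example, $h''>0$ at the interior zeros and $h'\ne0$ at $\pm1$. When $B$ is varied slightly, the $k+1$ local minimum values of $h$ vary smoothly. Their differentials are $\delta B(x)/B(x)$, evaluated at $k+1$ distinct points, and so are independent. We can therefore keep any chosen minima at zero and make the others positive.

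Keep $M$ consecutive zeros, of which $N=\min(M,k-1)$ are interior. Using $3M\ge2k+2$ when $M<k$, and $k\ge3$ otherwise, we get

$$N\ge2(k-M)+2.\tag{4}$$

Let $p$ be uniform on these zeros, and rescale as in the Example so that $\nu=Bp$ is a probability. An element of $\Pi_k$ that is nonnegative on $X$ and vanishes at the atoms has at least $N+M\ge k+1$ zeros with multiplicity. Hence the moments $(a,b)$ of $(\nu,p)$ are interior, and $(\nu,p)$ is their minimizer. The ratio $r=d\nu/dp$ lies alternately above and below some constant $c$ along the atoms.

We claim that the multipliers for $(a,b)$ are unique. Any multipliers satisfy $A=\log r$ and $B=r$ at the atoms, and $B'=rA'$ at the interior atoms. Let $\omega$ be the monic polynomial whose roots are the atoms. The difference of two pairs of multipliers is then $(\omega u,\omega w)$, where $u,w$ have degree at most $k-M$ and $w=ru$ at the interior atoms. For $M=k+1$ this already gives $u=w=0$.

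Otherwise, $u(w-cu)$ has degree at most $2(k-M)$, and its signs alternate weakly at the $N$ interior atoms. By (4) it vanishes identically, since a polynomial of degree at most $e$ with weakly alternating signs at $e+2$ points is zero. If $u\equiv0$, then $w$ has $N>k-M$ zeros. If $w\equiv cu$, then $u$ has $N$ zeros. In either case $u=w=0$, which proves the claim.

Finally, let $(a_i,b_i)\to(a,b)$. The minimizers converge to $(\nu,p)$, by continuity of $\Phi$, lower semicontinuity of $I$, and uniqueness. So they eventually have at least $M$ atoms. Subgradients of $\Phi$ at $(a_i,b_i)$ are bounded, and their limit points are subgradients at $(a,b)$. By the claim, the multipliers constructed in Lemma 3.1 converge to $(A,B)$.

The corresponding functions $h_i\ge0$ thus converge to $h$ in $C^2(X)$. Eventually they are strictly convex near each interior atom, strictly monotone near each end atom, and positive elsewhere. They then have at most $M$ zeros. Hence the number of atoms is $M$ throughout a neighborhood of $(a,b)$. ∎

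For the finer result of the next section, let $X=[-1,1]$ and $k=l\ge2$, and let the reports be solid ellipsoids in the interior of $K_k$. The multipliers are then unique: (2) fixes $A-J$ and $B-1$ up to positive factors, and (3) fixes the factors. Call the pair of reports *regular* if the following hold.

**R1** $h''>0$ at each interior atom, and $h'\neq0$ at each atom in $\{-1,1\}$.

**R2** $A'\ne0$ at some interior atom.

**Lemma 4.4** *Let $X=[-1,1]$ and $k=l\ge2$, and fix solid ellipsoids $\mathcal A_0,\mathcal B_0$ centered at the origin. For almost every $(a,b)$ such that $a+\mathcal A_0$ and $b+\mathcal B_0$ are disjoint and interior to $K_k$, these two reports form a regular pair.*

**Proof:** See Appendix I. ∎

## 5 Convergence of the Posterior and Empirical Distributions

With uniqueness established, weak convergence follows by the usual large-deviation argument for mixtures (Ben-Tal, Brown and Smith [1988], Dinwoodie and Zabell [1992]). We give the short proof, since $X$ may be infinite and the limits give most outcomes probability zero.

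**Theorem 5.1 (Convergence)** *Let $\mathcal A$ be a body, and let the prior be any Borel probability with support $\Omega$. For every open neighborhood $O$ of $(\nu^*,p^*)$,*

$$\Pr\big((V^n,P)\notin O\mid V^n\in\Lambda\big)\to0$$

*exponentially fast.*

**Proof:** By (1), each point of the compact set $(\Lambda\times\Omega)\setminus O$ lies in an open set of the form

$$\Big\{(v,p)\ \Big|\ \int\phi\,dv-\log\int e^\phi dp>J+\epsilon\Big\},\qquad\epsilon>0.$$

The variable $\exp\{n(\int\phi\,dV^n-\log\int e^\phi dP)\}$ has mean one, so this set has probability at most $e^{-n(J+\epsilon)}$. A finite subcover gives

$$\Pr\big((V^n,P)\notin O,\ V^n\in\Lambda\big)\le Ce^{-n(J+\epsilon_0)}$$

for some $\epsilon_0>0$.

Now fix $\delta>0$. As in Lemma 3.1, there is a finitely supported pair $(v_1,p_1)$ of finite relative entropy with $m_k(v_1)$ interior to $\mathcal A$ and $p_1\in\Omega$. Mix a little of it into $(\nu^*,p^*)$. This gives a finitely supported pair $(v,p)$ with $m_k(v)$ interior to $\mathcal A$, $p\in\Omega$ and $I(v,p)<J+\delta$.

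Let $v_i,p_i$ be its weights, and surround the atoms of $p$ by small disjoint open sets $O_i$. The event that $P(O_i)>e^{-\delta}p_i$ for all $i$ has positive prior probability. Choose counts $n_i$ with sum $n$ and $n_i/n\to v_i$. For any $P$ in this event, Stirling's formula shows that each $O_i$ receives exactly $n_i$ observations with probability at least $e^{-n(J+2\delta+o(1))}$. When the $O_i$ are small and $n$ is large, these counts imply $V^n\in\Lambda$. Taking $2\delta<\epsilon_0$ completes the proof. ∎

Thus the posterior converges to a distribution with few atoms, even if the prior is carried by smooth densities. Theorem 5.1 says only that most of the population lies *near* those atoms. For a Dirichlet prior we can describe the whole population.

For the rest of this section, let $X=[-1,1]$ and $k=l\ge2$, and let the reports be a regular pair of ellipsoids. Let $\alpha$ be a finite measure on $X$ with a positive continuous density. Let $\Gamma$ be the gamma process with shape $\alpha$, so that

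$$\mathbb E\,e^{-\int\phi\,d\Gamma}=\exp\Big\{-\int\log(1+\phi)\,d\alpha\Big\}\quad\text{for continuous }\phi>-1.\tag{5}$$

The Dirichlet process is the law of $\Gamma/\Gamma(X)$ (Ferguson [1973]). As prior we take this law conditioned on $\Omega$. Its support is $\Omega$, since the Dirichlet process has full support and $\Omega$ is the closure of its interior. Without the information $V^n\in\Lambda$, the number of distinct observations is asymptotic to $\alpha(X)\log n$ (Korwar and Hollander [1973]).

We shall pass to a Poisson model in which multiplicities have heavy tails, and then remove the largest ones. This scheme is familiar from condensation problems with one giant component (Barbour and Granovsky [2005], Armendáriz and Loulakis [2009]). Here the multipliers supply the change of measure, and there are $M$ giant components.

A *cluster* is a triple $(x,j,g)\in X\times\{1,2,\dots\}\times(0,\infty)$. A *configuration* $\xi$ is a finite set of clusters together with a finite measure $G_0$ on $X$. Summing over its clusters, put

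$$W=\sum j\,\delta_x,\qquad G=G_0+\sum g\,\delta_x,\qquad|\xi|=W(X)+G(X),$$

$$Y=\int(A-J)\,dW,\qquad Z=\int(1-B)\,dG.$$

Define $w_n(\xi)=e^{-Y-Z}$ if $W(X)=n$, $W/n\in\Lambda$ and $G/G(X)\in\Omega$. Otherwise let $w_n(\xi)=0$. By (2), $Y$ and $Z$ are nonnegative wherever $w_n>0$, so $w_n\le1$.

Let $\gamma_{j,b}$ be the gamma law with shape $j$ and rate $b$. Under the law $\mathbb Q$, let the clusters form a Poisson process with intensity

$$\mu(dx,j,dg)=j^{-1}e^{-jh(x)}\,\alpha(dx)\,\gamma_{j,B(x)}(dg),$$

and let $G_0$ be an independent copy of $B^{-1}\Gamma$.

**Lemma 5.2** *The measure $\mu$ is finite, and $\mathbb E_{\mathbb Q}|\xi|^\beta<\infty$ for $\beta=1/(4k)$. The law of $(V^n,P)$ given $V^n\in\Lambda$ is the law of $(W/n,\,G/G(X))$ under the probability $\mathbb Q_n$ proportional to $w_n\mathbb Q$.*

**Proof:** The zeros of $h$ have order at most $2k$, so $\int e^{-jh}d\alpha\le Cj^{-1/(2k)}$. Hence $\int(j+g)^\beta d\mu\le C\sum_j j^{\beta-1-1/(2k)}<\infty$. Since $G_0(X)$ has an exponential tail, the first two assertions follow from the subadditivity of $t^\beta$.

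Consider the Dirichlet process before any conditioning. List the distinct observations and their multiplicities in random order. By the Ewens sampling formula (Antoniak [1974]), the law of this list is a constant depending on $n$ times

$$\frac1{D!}\prod_{i=1}^D\frac{\alpha(dx_i)}{j_i}\qquad\text{on }\{D\ge1,\ j_1+\dots+j_D=n\}.$$

Given the list, $P$ is a Dirichlet process with base measure $\alpha+\sum j_i\delta_{x_i}$. Thus $P=G/G(X)$, where $G_0$ is a copy of $\Gamma$ and the $g_i$ are independent with laws $\gamma_{j_i,1}$.

The density of $\mu$ with respect to $j^{-1}\alpha(dx)\gamma_{j,1}(dg)$ is $\exp\{jA(x)+g(1-B(x))\}$. By (5), the density of the law of $B^{-1}\Gamma$ with respect to that of $\Gamma$ is proportional to $\exp\int(1-B)\,dG_0$. So the law just described is proportional to $e^{-Y-Z}\mathbb Q$ on $\{W(X)=n\}$. Conditioning on $P\in\Omega$ and $V^n\in\Lambda$ gives $\mathbb Q_n$. ∎

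Let $x_1,\dots,x_M$ be the atoms, with weights $\nu_s$ and $p_s$ and ratios $r_s=\nu_s/p_s=B(x_s)$. Fix sufficiently small disjoint intervals $U_s$ that are neighborhoods of the $x_s$ in $X$, and put $L=(\log n)^2$. Call a cluster $(y,j,g)$ *large at $s$* if

$$y\in U_s,\qquad j\ge n/L^2,\qquad gB(y)\le2j.$$

With each $c_s$ ranging over the clusters that are large at $s$, define

$$\Psi_n(\xi)=\int w_n\big(\xi\cup\{c_1,\dots,c_M\}\big)\,\mu(dc_1)\cdots\mu(dc_M),\qquad\kappa_n=n^{-N-3(E+1)/2}.$$

**Lemma 5.3** *(a) For each $C_0$ there is a $C$ such that, for large $n$, $\Psi_n(\xi)\le L^C\kappa_n$ whenever $|\xi|\le C_0n$.*

*(b) There is a constant $0<c_*<\infty$ such that $\Psi_n(\xi)/\kappa_n\to c_*$ uniformly over $|\xi|\le n^{1/4}$.*

**Proof:** See Appendix II. ∎

**Theorem 5.4 (Condensation)** *Let $X=[-1,1]$ and $k=l\ge2$, let the reports be a regular pair of ellipsoids interior to $K_k$, and let the prior be the conditioned Dirichlet process above. Given $V^n\in\Lambda$, the following hold as $n\to\infty$.*

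*(a) The $M$ most frequent values, listed in increasing order, and their relative frequencies converge in probability to the atoms of $\nu^*$ and their weights.*

*(b) The remaining values $x$, marked with their multiplicities $j$, converge in total variation to a Poisson process with intensity $j^{-1}e^{-jh(x)}\alpha(dx)$. In particular, the number of distinct values converges in distribution to $M$ plus a Poisson variable with the finite mean*

$$\lambda=-\int\log\big(1-e^A/B\big)\,d\alpha.$$

*(c) The restriction of $nP$ to the complement of the $M$ most frequent values converges in distribution to the almost surely finite measure $(B-e^A)^{-1}\Gamma$.*

**Proof:** We use the Mecke equation (Last and Penrose [2017, chapter 4]). For $F\ge0$, sum $F(c_1,\dots,c_M,\text{remainder})$ over ordered $M$-tuples of distinct clusters. The $\mathbb Q$-expectation of this sum is $\int\mathbb E_{\mathbb Q}F(c_1,\dots,c_M,\xi)\,d\mu^M$.

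Let $\mathcal G_n$ be the set of configurations made of one cluster large at each $s$ and a remainder $\xi$ with $|\xi|\le n^{1/4}$. For large $n$ this decomposition is unique. Under the restriction of $w_n\mathbb Q$ to $\mathcal G_n$, the remainder is therefore distributed according to the measure

$$\Psi_n(\xi)\,\mathbf 1\{|\xi|\le n^{1/4}\}\,\mathbb Q(d\xi).$$

By Lemma 5.3(b), this measure divided by $c_*\kappa_n$ converges to $\mathbb Q$ in total variation. For (b) it thus suffices to prove $\mathbb Q_n(\mathcal G_n)\to1$. The value of $\lambda$ follows by summing the intensity over $j$.

We have just seen that $\int w_n\,d\mathbb Q\ge(c_*+o(1))\kappa_n$. Since $w_n\le1$, an event of $\mathbb Q$-probability $O(e^{-cL})$ with $c>0$ has $\mathbb Q_n$-probability tending to zero. By the tails of the Poisson and gamma laws, we may therefore assume that:

- there are at most $L$ clusters;
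- $G_0(X)\le n$;
- every cluster satisfies $gB(x)\le2\max(j,L)$.

By Theorem 5.1 we may also assume that $W(U_s)\ge n\nu_s/2$ for all $s$. Such a configuration has size at most $C_0n$ for a fixed $C_0$, and it contains a cluster large at each $s$. By the Mecke equation and Lemmas 5.3(a) and 5.2, those outside $\mathcal G_n$ have $w_n\mathbb Q$-measure at most

$$L^C\kappa_n\,\mathbb Q(|\xi|>n^{1/4})=O\big(L^Cn^{-\beta/4}\kappa_n\big)=o(\kappa_n).$$

This proves (b). On $\mathcal G_n$ the large clusters carry all but $n^{1/4}$ of the observations, so (a) follows from Theorem 5.1.

For (c), fix $\epsilon>0$. The $\mathbb Q$-probability that some large cluster has $|gB(y)/j-1|>\epsilon$ is $O(e^{-cn/L^2})$. Together with (a), this shows that $G(X)/n\to\sum\nu_s/r_s=1$ in $\mathbb Q_n$-probability. The limit in (c) is therefore the measure $G$ under $\mathbb Q$, which is finite by Lemma 5.2. Its atoms and their masses form a Poisson process with intensity

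$$g^{-1}e^{-gB(x)}\sum_{j\ge0}\frac{(ge^{A(x)})^j}{j!}\,\alpha(dx)\,dg=g^{-1}e^{-g(B(x)-e^{A(x)})}\alpha(dx)\,dg,$$

where the term $j=0$ comes from $G_0$. This is the intensity for $(B-e^A)^{-1}\Gamma$. ∎

## 6 Discussion and Conclusion

Minimum relative entropy is usually regarded as the least committal way to absorb moment information. An exponential reweighting of a known distribution keeps every outcome that was possible before. Theorems 4.1 and 5.1 show that conflict between two moment reports has the opposite effect. If the outcomes are $0,1,\dots,m$ and the two reports concern the first two moments, then at most four outcomes keep positive limiting probability, however large $m$ is and however slight the disagreement. The two parties disagreed only about averages, yet the decision maker who reconciles them comes to rule out nearly every outcome.

Some restriction on the reports is needed for uniqueness. The example of nonuniqueness in Ben-Tal, Brown and Smith [1988] can be read as the case $X=\{0,1,2\}$, $k=l=2$, with half-planes in place of our reports. Theorem 4.1 requires strict convexity only of the sets of reported moments, and not of $\Lambda$ or $\Omega$.

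Theorem 5.4 shows where the prior continues to matter. The dominant values and their frequencies are fixed by the reports alone, while the base measure $\alpha$ governs the finitely many exceptions. The intensity $j^{-1}e^{-jh}$ has the form of the cycle weights of an ideal Bose gas with energy $h$, and the atoms of $\nu^*$ play the part of its ground states. We have not determined what replaces this limit for irregular pairs, for reports with corners, or for unbounded variables.

## Appendix I

**Proof of Lemma 4.4:** Since $b^*$ is interior to $K_k$ and $k\ge2$, we have $\int(1-x^2)\,dp^*>0$, so $N\ge1$. Fix $N$ and the set of end atoms. There are finitely many choices.

Let $\tau$ consist of $A$, $B$, the interior atoms and the weights $p_s$. It has $2k+2+N+M$ coordinates, and it satisfies the $M+N+2$ equations

$$h=0\text{ at the atoms},\qquad h'=0\text{ at the interior atoms},\qquad\sum p_s=\sum p_sB(x_s)=1.\tag{6}$$

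The centers $(a,b)$ are a smooth function of $\tau$. Indeed, $a$ is $m_k(Bp^*)$ minus the point of $\mathcal A_0$ at which the linear functional given by $A$ is least, and similarly for $b$. It suffices to show that the irregular $\tau$ lie on finitely many manifolds of dimension less than $2k$.

A variation of $(A,B)$ changes $h$ to first order by $(\delta B-B\,\delta A)/B$. By Lemma 3.2(b), the numerator can be any element of $\Pi_d$. By Lemma 3.2(a) and Hermite interpolation, the equations saying that $h$ vanishes to given orders at given points have independent differentials in $(A,B)$, wherever they hold. They do not involve the weights. The last two equations in (6) have independent differentials in the weights, since $B$ is not constant on the atoms. Thus (6) defines a manifold of dimension $2k$ near $\tau$.

If R1 fails, there is one more equation of the same kind: $h''=0$ at an interior atom, or $h'=0$ at an end atom. The dimension then drops to $2k-1$.

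Suppose that R1 holds and R2 fails. Then $A'=B'=0$ at every interior atom.

First let $M\le k$, and put $\omega=\prod(x-x_s)$. The variation $(\delta A,\delta B)=(c\,\omega,c'\omega)$ extends to a tangent vector of (6), if we move each interior atom by $-\delta h'/h''$ and adjust the weights. Along this vector, the derivative of $A'(x_s)$ at an interior atom is

$$\frac{\omega'\,(cB''-c'A'')}{Bh''}(x_s).$$

Since $h''=B''/B-A''\ne0$ there, this is nonzero for some $c,c'$. The equation $A'(x_s)=0$ therefore again lowers the dimension to $2k-1$.

Finally let $M=k+1$, so that $N=k-1$ and $E=2$. Then $A'$ and $B'$ have the same $k-1$ simple roots, and $B$ is an affine function of $A$. A line meets the graph of the exponential at most twice, so $A$ takes only two values on the atoms. It is strictly monotone between consecutive atoms. Hence it equioscillates at $k+1$ points and equals $c_0+c_1T_k$.

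Now $\tau$ is determined by $c_1$ and $k$ free weights, because $c_0$ is fixed by $\int e^Adp^*=1$ and $B$ by its values at the atoms. These are $k+1<2k$ parameters. ∎

## Appendix II

**Proof of Lemma 5.3:** The ratios $r_s$ are not constant and have $p^*$-mean one, so at least two of them differ from one. By R2 we can label the atoms so that $x_1$ is interior, $A'(x_1)\ne0$ and $r_2\ne1$. Below, $c$ and $C$ are positive constants independent of $n$ and $\xi$. Using R1, choose the $U_s$ so small that

- $h(y)\ge c(y-x_s)^2$ on $U_s$, and $h(y)\ge c|y-x_s|$ on $U_s$ if $x_s=\pm1$;
- $|A'|\ge c$ on $U_1$, and $|1-B|\ge c$ on $U_2$.

Write $c_s=(y_s,j_s,g_s)$. The symbols $W,G,Y,Z$ refer to the whole configuration $\xi\cup\{c_1,\dots,c_M\}$, and we consider only those with $W(X)=n$.

Expand the equations of the two ellipsoids about $a^*$ and $b^*$, where their normals are given by $A$ and $B$. For some positive definite quadratic forms $Q_1,Q_2$, the conditions $W/n\in\Lambda$ and $G/G(X)\in\Omega$ become

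$$Y\ge q_1:=n\,Q_1\big(m_k(W/n)-a^*\big),\qquad Z\ge q_2:=G(X)\,Q_2\big(m_k(G/G(X))-b^*\big).\tag{7}$$

*Step 1: Locating the multiplicities.* Let $|\xi|\le C_0n$. On the set where $w_n>0$, define

$$H=Y+Z+\sum_sj_sh(y_s)+\sum_s\frac{(g_sB(y_s)-j_s)^2}{j_s}.$$

All its terms are nonnegative. Put $F(x)=(1,x,\dots,x^k)$, and define a linear map on $\mathbb R^M$ by

$$\Theta(t)=\Big(\sum_st_sF(x_s),\ \sum_s\frac{t_s}{r_s}\Big[F(x_s)-\int F\,dp^*\Big]\Big).$$

This map is injective. Indeed, suppose $\Theta(t)=0$ and let $\sigma=\sum(t_s/r_s)\delta_{x_s}$. For $q\in\Pi_k$ we have $\int Bq\,d\sigma=0$ and $\int q\,d\sigma=\sigma(X)\int q\,dp^*$. Taking $q=1$ in the first identity and $q=B$ in the second gives $\sigma(X)=0$. Lemma 3.2(c) then gives $\sigma=0$.

Since $G(X)\le Cn$, (7) shows that

$$\int F\,dW-n\int F\,d\nu^*\qquad\text{and}\qquad\int F\,dG-G(X)\int F\,dp^*$$

are both $O(\sqrt{nH})$. Also $j_s|y_s-x_s|$ and $|g_s-j_s/r_s|$ are $O(\sqrt{nH})$. Replace $y_s$ by $x_s$ and $g_s$ by $j_s/r_s$ in the two displayed vectors, and write $\mathbf j=(j_s)$ and $\boldsymbol\nu=(\nu_s)$. We obtain

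$$\big|\Theta(\mathbf j-n\boldsymbol\nu)+\eta(\xi)\big|\le C\sqrt{nH},\tag{8}$$

where the vector $\eta(\xi)$ depends only on $\xi$ and has length at most $C|\xi|$.

*Step 2: An upper bound.* On $[0,2j]$ the density of $\gamma_{j,1}$ at $t$ is at most $Cj^{-1/2}e^{-c(t-j)^2/j}$. So the integrand of $\Psi_n$, with respect to counting measure in $\mathbf j$ and Lebesgue measure in the $y_s$ and $g_s$, is at most

$$Ce^{-cH}\prod_sj_s^{-3/2}.$$

For $i,\rho\ge1$, consider the part of the integral where $i-1\le H<i$ and all $j_s\ge n/\rho$. Choose the variables in the following order.

1. By (8), the injectivity of $\Theta$ and the constraint $W(X)=n$, there are at most $C(ni)^{(M-1)/2}$ choices of $\mathbf j$.
2. For $s\ne1$, $y_s$ lies in an interval of length $C(\rho i/n)^{1/2}$ if $x_s$ is interior, and of length $C\rho i/n$ otherwise.
3. Since $0\le Y<i$ and $|\partial Y/\partial y_1|\ge cj_1$, $y_1$ lies in an interval of length $C\rho i/n$.
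4. For $s\ne2$, $g_s$ lies in an interval of length $C\sqrt{ni}$.
5. Since $0\le Z<i$ and $|\partial Z/\partial g_2|\ge c$, $g_2$ lies in an interval of length $Ci$.

The resulting power of $n$ is

$$\frac{M-1}2-\frac{N-1}2-E-1+\frac{M-1}2-\frac{3M}2=-N-\frac{3(E+1)}2.$$

Hence this part of the integral is at most

$$C(\rho i)^Ce^{-ci}\kappa_n.\tag{9}$$

Summing over $i$ with $\rho=L^2$ proves (a).

*Step 3: Reduction to a bounded region.* Now let $|\xi|\le n^{1/4}$. All estimates and limits below are uniform in such $\xi$. By (9) with $\rho=L^2$, the region $H>L$ contributes $o(\kappa_n)$. Where $H\le L$, (8) gives $j_s\ge n\nu_s/2$, so (9) applies with $\rho$ constant. Thus $\Psi_n/\kappa_n$ is bounded, and the region $H>R$ contributes at most $(\epsilon_R+o(1))\kappa_n$, where $\epsilon_R\to0$ as $R\to\infty$.

Introduce the variables

$$j_s=n\nu_s+\sqrt n\,u_s,\qquad g_s=np_s+\sqrt n\,t_s,\qquad y_s=\begin{cases}x_s+z_s/\sqrt n,&x_s\text{ interior},\\ x_s(1-z_s/n),\ z_s\ge0,&x_s=\pm1.\end{cases}$$

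Here $u_M=-u_1-\dots-u_{M-1}+O(n^{-1/4})$ is determined by the other $u_s$ and $\xi$. By (8), the region $H\le R$ is bounded in these variables, uniformly in $n$. It therefore suffices to show that, for each box in an increasing exhausting family, its contribution divided by $\kappa_n$ has a positive limit independent of $\xi$.

*Step 4: The limit on a box.* By Taylor's formula, $j_sh(y_s)$ converges uniformly on a box to $\nu_sh''(x_s)z_s^2/2$ at an interior atom, and to $\nu_s|h'(x_s)|z_s$ at an end atom. By Stirling's formula, the gamma density of $g_s$, expressed in $t_s$, converges uniformly to a normal density whose mean is linear in $u_s$ and $z_s$. The quantities $q_1,q_2$ converge uniformly to quadratic forms, and their derivatives in $z_1$ and $t_2$ stay bounded.

Put $\chi(t)=e^{-t}\mathbf 1\{t\ge0\}$. By (7), the integrand in the new variables is

$$n^{-3N/2-2E}\,\big(\varphi(u,z,t)+o(1)\big)\,\chi(Y-q_1)\,\chi(Z-q_2),$$

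where $\varphi$ is continuous, positive and independent of $\xi$.

We have $\sum\nu_s(A(x_s)-J)=0$ and $\sum p_s(1-r_s)=0$. Hence $(Y-q_1)/\sqrt n$ and $(Z-q_2)/\sqrt n$ converge uniformly to the linear forms

$$\ell_1=\sum_su_s\big(A(x_s)-J\big)+\sum_{x_s\text{ interior}}\nu_sA'(x_s)z_s,\qquad\ell_2=\sum_st_s(1-r_s)-\sum_{x_s\text{ interior}}p_sB'(x_s)z_s.$$

Fix all variables other than $z_1$ and $t_2$. The equations $\ell_1=\ell_2=0$ then have exactly one solution $(z_1,t_2)$. Take the boxes long enough in these two directions that this solution always lies strictly inside.

The map $(z_1,t_2)\mapsto(Y-q_1,Z-q_2)$ is triangular, since its first component does not involve $t_2$. Its diagonal derivatives are $\sqrt n\,(\nu_1A'(x_1)+o(1))$ and $\sqrt n\,(1-r_2+o(1))$. It is thus injective, and its image eventually contains any fixed bounded set. Since $\int\chi=1$, a change of variables gives

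$$n\iint\big(\varphi+o(1)\big)\,\chi(Y-q_1)\,\chi(Z-q_2)\,dz_1\,dt_2\ \longrightarrow\ \frac{\varphi\big|_{\ell_1=\ell_2=0}}{|\nu_1A'(x_1)(1-r_2)|},$$

uniformly in the remaining variables.

Finally, integrate over the remaining $z_s$ and $t_s$, and sum over $(u_1,\dots,u_{M-1})$. The sum runs over a translated lattice of mesh $n^{-1/2}$, so it is asymptotic to $n^{(M-1)/2}$ times an integral. The contribution of the box is therefore a positive constant times

$$(1+o(1))\,n^{-3N/2-2E-1+(M-1)/2}=(1+o(1))\,\kappa_n.$$

These constants increase with the box and are bounded by Step 3. Their limit is the constant $c_*$ of (b). ∎
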